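# Error Floor Bounds for Variable-Regular LDPC Codes from the Spectral Radii of Trapping Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**—We bound the error floor of sum-product decoding in the additive white Gaussian noise (AWGN) channel for finite low-density parity-check (LDPC) codes with constant variable degree $d_v\ge3$ and bounded check degree. Suppose that every set of at most $s$ variable nodes, elementary or not, has a state matrix of spectral radius at most $r$, where $1\le r<d_v-1$. A small fixed fraction of each set may be removed first. Let the decoder saturate at $K\in[1,\infty]$ times the mean channel log-likelihood ratio (LLR). Above a signal-to-noise ratio (SNR) that does not depend on the block length $n$, the error floor is then at most $O(n)\exp(-\Omega(\min\{s,K^{\kappa_0}\}))$ for every $\kappa_0<\kappa=\min\{1,\,2-2\log_{d_v-1}r\}$. The messages may be correlated, and the graph may have short cycles.

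For $d_v\ge4$, codes with some degree-two checks show that $\kappa$ cannot in general be increased. We also bound the error rate after a given number of iterations. For check-regular codes, the exponent of that bound is optimal up to a constant factor as $r$ approaches $d_v-1$.

## I. Introduction

The LDPC codes of Gallager [1] are usually decoded by the sum-product algorithm (SPA). At high SNR the error rate often levels off into an *error floor*, which may lie beyond the reach of simulation. MacKay and Postol [2] and Richardson [3] traced the floor to small subgraphs, now called trapping sets. Dolecek *et al.* [4] described the dominant ones combinatorially.

Sun [5] modeled an elementary trapping set as a linear system. Its internal messages grow by a factor $r$ per iteration, where $r$ is the spectral radius of a state matrix. Density evolution (DE) predicts that the correct messages outside grow by the larger factor $q=d_v-1$, so the set should eventually be corrected. Schlegel and Zhang [6] refined this model. Butler and Siegel [7] generalized it and showed by simulation that several published floors are largely caused by LLR saturation; see also [8]. The spectral radius remains in use as a design criterion [9].

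Butler and Siegel also identified why the argument is not a proof. In a finite graph the outside messages become strongly correlated, and their variance eventually grows like the square of their mean. The resulting error indicator is far from Gaussian. They left correlated messages and non-elementary sets as open problems.

The rigorous upper bounds known to us use other hypotheses. Gallager [1] and Lentmaier *et al.* [10] analyze only as many iterations as the girth allows. Wiberg's union bound for min-sum decoding [11] holds beyond the girth, but it has doubly exponentially many terms. The expansion arguments of Burshtein and Miller [12] and Korada and Urbanke [13] treat the SPA with bounded messages and larger variable degrees. Kudekar *et al.* [14] study saturation through DE.

We prove that the spectral radii do control the actual decoder. Define

$$
\omega_k=q^{-2k}\sum_{j=0}^k r^{2j}q^{k-j},\qquad \kappa=\min\{1,\,2-2\log_q r\}. \tag{1}
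$$

For $1<r<q$, the linear model with DE inputs predicts a failure probability $\exp(-\Theta(1/\omega_k))$ after $k$ iterations. Here $1/\omega_k=q^{\kappa k+o(k)}$. Our results assume $1\le r<q$ and an SNR above a constant.

1. If all sets of at most $2q^k$ variable nodes have spectral radius at most $r$, and $K\ge q^k$, the prediction is a true upper bound on the bit error probability (Theorem 8).
2. If all sets of at most $s$ nodes have spectral radius at most $r$ after removal of a small fraction of their nodes, the floor is at most $O(n)\exp(-\Omega(\min\{s,K^{\kappa_0}\}))$ for each $\kappa_0<\kappa$ (Theorem 7). Without saturation, the decoder thus has an effective distance of order at least $s$, however many smaller trapping sets the code contains.
3. The exponent $\kappa$ is attained by codes with degree-two checks (Theorem 11). For check-regular codes and a given iteration count, it has the correct order as $r\to q$ (Theorem 12).

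For regular graphs of large constant girth, and for large $k$, the upper bounds hold at every SNR above the DE threshold.

The proof replaces independence by Gaussian concentration. The spectral radii limit how sensitive a message is to the noise. This bounds its variance, which in turn keeps its mean growing at rate $q$.

Several ingredients have precedents. Choosing one input at every check goes back to Wiberg's deviations [11] and underlies [15]. Lemma 3 uses the walk recursion behind the Ihara–Bass formula [16]. Lemma 5 adapts a weighting argument for hyperfinite graphs [17], and Lemma 6 is modeled on the spectral profile method [18]. Gaussian isoperimetry was applied to maximum-likelihood decoding in [19].

Section II fixes notation and assumptions. Section III develops a state-space model that bounds the decoder. Section IV proves the upper bounds, and Section V gives the lower bounds. One construction is deferred to the Appendix.

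## II. Preliminaries

### A. LDPC Codes, the AWGN Channel, and SPA Decoding

*Assumption 1:* The Tanner graph has no parallel edges. Its $n$ variable nodes have degree $d_v=q+1\ge3$, and its check nodes have degrees between $2$ and $d_c$.

We write $E$ for the edge set and $\mathcal N(\cdot)$ for neighborhoods. By symmetry the all-zero codeword is sent. The received values are $\lambda_v=1+\sigma\xi_v$, with $\xi_v$ independent standard Gaussians. All LLRs are measured in units of the mean channel LLR $2/\sigma^2$. The decoder starts from $x_0(v,c)=\lambda_v$ and computes

$$
y_l(v,c)=\Phi\big((x_{l-1}(u,c))_{u\in\mathcal N(c)\setminus v}\big),\qquad
x_l(v,c)=\lambda_v+\sum_{c'\in\mathcal N(v)\setminus c}y_l(v,c').
$$

Here $\Phi(x)$ is $\sigma^2\tanh^{-1}\prod_i\tanh(x_i/\sigma^2)$ clipped to $[-K,K]$. The non-saturating decoder has $K=\infty$. Bit $v$ is *wrong* at iteration $l$ if its soft output $\lambda_v+\sum_{c\in\mathcal N(v)}y_l(v,c)$ is not positive.

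The decoder is not stopped early. We use three error probabilities:

- $P_{\rm b}(k)$ is the largest probability, over all bits, of being wrong at iteration $k+1$.
- $P_{\rm f}(k)$ is the probability that some bit is wrong at some iteration $l>k$.
- The *error floor* $P_\infty$ is the probability that some bit is not eventually correct [3].

Clearly $P_\infty\le P_{\rm f}(k)$ for every $k$.

**Lemma 1.** Let $\gamma=\frac12\sigma^2\ln(d_c-1)$. Then

$$
|\Phi(x)-\Phi(x')|\le\max_i|x_i-x_i'|,\qquad |\Phi(x)|\le\min_i|x_i|, \tag{2}
$$

$$
\Phi(x)\ge\min\{K,\min_i x_i\}-\gamma. \tag{3}
$$

*Proof:* The unclipped rule is associative. For two inputs whose hyperbolic tangents have magnitudes $a$ and $b$, the absolute partial derivatives sum to $(a+b)/(1+ab)\le1$. Induction gives the first bound, and clipping preserves it. The second bound is immediate, and it implies (3) if some input is nonpositive.

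For positive inputs, use unnormalized LLRs. The output $u''$ for inputs $u,u'$ satisfies $e^{-u''}=(e^{-u}+e^{-u'})/(1+e^{-u-u'})\le e^{-u}+e^{-u'}$. Induction gives (3). ∎

### B. Trapping Sets and Their Gain

Write $(v,c)\to(v',c')$ if $c'\in\mathcal N(v)\setminus c$ and $v'\in\mathcal N(c')\setminus v$. This says that the message on the first edge depends on the preceding message on the second.

For a set $\mathcal S$ of variable nodes, let $E_{\mathcal S}$ be the set of incident edges. Let $B_{\mathcal S}$ be the subgraph formed by these edges.

*Definition 1:* The *state matrix* of $\mathcal S$ is the $(0,1)$-matrix of the relation $\to$ on $E_{\mathcal S}$. Its spectral radius $r(\mathcal S)$ is the *gain* of $\mathcal S$.

The set is *elementary* if each check has degree one or two in $B_{\mathcal S}$. In that case, edges to degree-one checks give zero columns. Deleting these edges leaves the matrix $\mathbf A$ of [7], so $r(\mathcal S)$ is the spectral radius used there. The gain of a disconnected set is the largest gain of a component.

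*Assumption 2 (parameters $r,s,\epsilon$):* Every set $\mathcal S$ of at most $s$ variable nodes has a subset $\mathcal S'$ with $|\mathcal S'|\ge(1-\epsilon)|\mathcal S|$ and $r(\mathcal S')\le r$.

Sets with fewer than $1/\epsilon$ nodes must themselves have gain at most $r$. For larger sets, the assumption ignores a high gain that is due to a small fraction of the nodes.

*Example 1:* Fix $\epsilon>0$ and degrees $d_c>d_v$. For some $\alpha>0$, a random regular Tanner graph has $|\mathcal N(\mathcal S)|\ge(q-\epsilon)|\mathcal S|$ for all $|\mathcal S|\le\alpha n$, with probability $1-o(1)$ [12], [13, Thm. 2]. Any fixed lower bound on the girth holds with probability bounded away from zero [20], so we may condition on it.

A connected $B_{\mathcal S}$ then has cycle rank $q|\mathcal S|-|\mathcal N(\mathcal S)|+1\le\epsilon|\mathcal S|+1$. Deleting at most $\epsilon|\mathcal S|$ variable nodes leaves at most one cycle. Thus Assumption 2 holds with $r=1$ and $s=\alpha n$.

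*Example 2:* Take a graph from Example 1 with $\epsilon/2$ in place of $\epsilon$, and with girth above $g$. Add a fixed subgraph $B_{\mathcal T}$ of gain $r\ge1$. Identify its degree-one checks with checks of the host at mutual distances above $g$.

In a set of at most $g/2$ variable nodes, every closed path of $\to$ stays within $B_{\mathcal T}$. Such a set has gain at most $r$. If $g\ge4|\mathcal T|/\epsilon$, we can afford to delete $\mathcal T$ from any larger set. Hence Assumption 2 holds with this $r$ and with $s$ linear in $n$.

### C. Norms and Gaussian Inequalities

Inequalities between vectors are entrywise, and $\|\cdot\|_p$ also denotes the induced matrix norm. If a nonnegative matrix $M$ has row sums at most $a$ and column sums at most $b$, Hölder's inequality gives

$$
\|M\|_p^p\le a^{p-1}b. \tag{4}
$$

We use three standard facts about the Gaussian vector $\lambda$. The first two are in [21], and the third is the Neyman–Pearson lemma.

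- **(G1)** If $f$ is $L$-Lipschitz in the Euclidean norm, then $\operatorname{VAR}[f(\lambda)]\le\sigma^2L^2$ and $\Pr\{f\le\mathbb Ef-u\}\le e^{-u^2/(2\sigma^2L^2)}$.
- **(G2)** If $\Pr\{\lambda\in\mathcal A\}\ge\frac12$, then $\lambda$ is farther than $u$ from $\mathcal A$ with probability at most $e^{-u^2/(2\sigma^2)}$.
- **(G3)** If $\Pr\{\lambda+z\in\mathcal A\}\ge\frac12$, then $\Pr\{\lambda\in\mathcal A\}\ge\mathrm Q(\|z\|_2/\sigma)$, where $\mathrm Q$ is the Gaussian tail function.

Throughout, $1\le r<q$. From (1),

$$
\omega_{k-j}\le q^j\omega_k,\qquad q^{-\kappa k}\le\omega_k\le(k+1)q^{-\kappa k}. \tag{5}
$$

The letter $C$ denotes constants that may change from line to line. They never depend on $n$, $s$, $K$, or the iteration number.

## III. State-Space Model for General Trapping Sets

### A. Selection Matrices

For every edge $(v,c')$, choose a probability vector $\pi_{v,c'}$ on $\mathcal N(c')\setminus v$. The corresponding *selection matrix* $P$ is indexed by $E$. Its entry is $\pi_{v,c'}(v')/q$ when $(v,c)\to(v',c')$, and zero otherwise.

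The row sums of $P$ equal $1$, and its column sums are at most $d_c-1$. Uniform choices give a matrix $\bar P$ whose column sums equal $1$.

For $f\in\mathbb R^E$ define

$$
(Ff)(v,c)=\frac1q\sum_{c'\in\mathcal N(v)\setminus c}\ \max_{v'\in\mathcal N(c')\setminus v}f(v',c').
$$

The map $F$ is monotone, subadditive, and positively homogeneous, and $\bar Pf\le Ff$. Choosing maximizers shows that $F^kf=P_1\cdots P_kf$ for selection matrices that depend on $f$ and whose probability vectors are point masses.

Put $X_l=q^{-l}x_l$. A vector $z$ on the variable nodes is regarded as a vector on $E$ through $z(v,c)=z_v$.

**Lemma 2.** Let $\Delta_l$ be the absolute change in $X_l$ when $\lambda$ is replaced by $\lambda+z$. Then $\Delta_0=|z|$ and

$$
\Delta_l\le F\Delta_{l-1}+q^{-l}|z|,\qquad \Delta_l\le\sum_{j=0}^l q^{j-l}F^j|z|. \tag{6}
$$

Moreover,

$$
|X_l|\le U_l[\lambda],\qquad\text{where } U_l[z]=\sum_{j=0}^l q^{j-l}\bar P^j|z|. \tag{7}
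$$

*Proof:* The first bound of (2) gives the recursion in (6), which we unroll. Since a minimum is at most an average, the second bound of (2) gives $|X_l|\le\bar P|X_{l-1}|+q^{-l}|\lambda|$. This yields (7). ∎

### B. From Dominant Eigenvalues to Norms

State matrices are not normal, so their eigenvalues do not directly bound their powers. We first express a bound on the gain as a local condition.

**Lemma 3.** Suppose $r(\mathcal S)<r$. There are numbers $\theta(u,u')\in(0,1)$, one for each ordered pair of adjacent nodes of $B_{\mathcal S}$, such that

$$
\sum_{u'}\theta(u,u')\le1,\qquad
\frac{\theta(u,u')}{1-\theta(u,u')}\cdot\frac{\theta(u',u)}{1-\theta(u',u)}=\frac1r. \tag{8}
$$

*Proof:* Let $\psi(u,u')$ be the sum of $r^{-\text{length}/2}$ over the non-backtracking walks in $B_{\mathcal S}$ that begin with $u,u'$. Two steps of such a walk make one step of $\to$, so the sum converges.

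Put $\Psi(u)=1+\sum_{u'}\psi(u,u')$ and $\theta(u,u')=\psi(u,u')/\Psi(u)$. Removing the first step of a walk gives $\sqrt r\,\psi(u',u)=\Psi(u)-\psi(u,u')$. Hence

$$
\frac{\theta(u,u')}{1-\theta(u,u')}=\frac{\psi(u,u')}{\sqrt r\,\psi(u',u)},
$$

and (8) follows. ∎

The next lemma is the central estimate. Its constants do not depend on the size of $\mathcal S$.

**Lemma 4.** Let $r(\mathcal S)\le r$. Let $Q_1,\dots,Q_k$ be the restrictions of selection matrices to $E_{\mathcal S}\times E_{\mathcal S}$.

(i) Every row of $Q_1\cdots Q_k$ has Euclidean norm at most $4q\sqrt{r(r+1)\omega_k}$.

(ii) If $p\ge2$ and each $Q_i$ has column sums at most $q^{p-2}$, then
$$
\|Q_1\cdots Q_k\|_p\le(k+1)\,q\,\big(r(r+1)\omega_k\big)^{1/p}.
$$

*Proof:* The bounds are continuous in $r$, so we may assume $r(\mathcal S)<r$ and use Lemma 3. For $e=(v,c)$ put $\theta_e=\theta(c,v)$. For $e\to e'=(v',c')$ in $E_{\mathcal S}$ put

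$$
\beta(e,e')=\frac{\theta(v,c)}{1-\theta(v,c')}\cdot\frac{\theta(c',v)}{1-\theta(c',v')}.
$$

Summing first over $c$ and then over $v$ shows that $\sum_e\beta(e,e')\le1$ for every $e'$.

*Step 1: one iteration.* If $\theta$ and $\bar\theta$ belong to the two directions of an edge, then (8) gives, for any $\nu\ge0$,

$$
\frac{1+\nu(1-\bar\theta)}{\bar\theta}=\frac{1+(r(1+\nu)-1)\theta}{1-\theta}. \tag{9}
$$

Define $H_\nu(e)=(1+\nu\theta_e)/(1-\theta_e)$ and $\nu'=r(1+\nu)-1$. From $\theta(c',v')\le1-\theta(c',v)$ and (9),

$$
\frac{H_\nu(e')}{\beta(e,e')}\le\frac{1+\nu'\theta(v,c')}{\theta(v,c)}.
$$

Each of the $q$ checks $c'\ne c$ receives probability at most $1/q$, and $\sum_{c'\ne c}\theta(v,c')\le1-\theta(v,c)$. A second use of (9) gives

$$
\sum_{e'}\frac{Q_i(e,e')}{\beta(e,e')}H_\nu(e')
\le\frac{1+(\nu'/q)(1-\theta(v,c))}{\theta(v,c)}=H_{\nu''}(e), \tag{10}
$$

where $1+\nu''=r(1+\nu'/q)\le r+(r^2/q)(1+\nu)$. Starting from $\nu_0=0$, after $k$ applications we have

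$$
1+\nu_k\le r\sum_{j=0}^k(r^2/q)^j=rq^k\omega_k.
$$

*Step 2: good starting edges.* Call $e$ *good* if $\theta_e\le r/(r+1)$. Let $D$ be the diagonal projection onto the good edges.

For a path $\Gamma=(e_0\to\dots\to e_k)$, let $Q(\Gamma)=\prod_iQ_i(e_{i-1},e_i)$ and $\beta(\Gamma)=\prod_i\beta(e_{i-1},e_i)$. We have $Q(\Gamma)\le q^{-k}$ and $H_0\ge1$. For good $e_0$, (10) therefore gives

$$
\sum_{\Gamma\text{ from }e_0}\frac{Q(\Gamma)^2}{\beta(\Gamma)}\le q^{-k}H_{\nu_k}(e_0)\le r(r+1)\omega_k.
$$

By the Cauchy–Schwarz inequality,

$$
(Q_1\cdots Q_kf)(e_0)^2\le r(r+1)\omega_k\sum_{\Gamma\text{ from }e_0}\beta(\Gamma)f(e_k)^2.
$$

Sum over good $e_0$. The weights $\beta(\Gamma)$ of the paths ending at a given edge total at most $1$. This proves

$$
\|DQ_1\cdots Q_k\|_p^p\le r(r+1)\omega_k \tag{11}
$$

for $p=2$. It extends to $p\ge2$, since $|Mf|^p\le(M|f|^{p/2})^2$ for any substochastic $M$.

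*Step 3: reaching a good edge.* If $\theta(v,c')\le\frac12$, then $\theta(c',v)\ge1/(r+1)$ by (8). Every edge $(v',c')$ with $v'\ne v$ is then good. At most one check at $v$ has $\theta(v,c')>\frac12$, so $Q_i(I-D)$ has row sums at most $1/q$.

Splitting paths at their first good edge gives

$$
Q_1\cdots Q_k=\sum_{j=0}^kR_jW_j,\qquad R_j=(I-D)Q_1\cdots(I-D)Q_j.
$$

Here $R_0=I$, $W_k=I$, and $W_j=DQ_{j+1}\cdots Q_k$ for $j<k$. The row sums of $R_j$ are at most $q^{1-j}$. By (11) and (5), $\|W_j\|_p^p\le q^jr(r+1)\omega_k$.

A row of $R_jW_j$ thus has Euclidean norm at most $q^{1-j/2}\sqrt{r(r+1)\omega_k}$. Summing over $j$ proves (i). Under the hypothesis of (ii), (4) gives $\|R_j\|_p^p\le q^{(1-j)(p-1)}q^{j(p-2)}=q^{p-1-j}$, and (ii) follows. ∎

### C. From Small Sets to the Whole Graph

Call two variable nodes *adjacent* if they share a check. Distances in this subsection refer to this adjacency, and an edge is located at its variable node.

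**Lemma 5.** For every $\eta\in(0,1)$ there is an $\epsilon>0$, depending only on $\eta,d_v,d_c$, with the following property. Under Assumption 2, any set $\mathcal S$ of at most $s$ nodes with positive weights $\mu$ has a subset $\mathcal S'$ with $r(\mathcal S')\le r$ and $\mu(\mathcal S\setminus\mathcal S')\le\eta\mu(\mathcal S)$.

*Proof:* Let $R=3d_vd_c/\eta$ and $J=\lceil3/\eta\rceil$. Give $v$ the level $\lfloor\log_R\mu(v)\rfloor$. Delete each node adjacent to a node at least $R$ times heavier. Also delete the lightest residue class of levels modulo $J$. Each of these deletions costs at most $\eta\mu(\mathcal S)/3$.

The levels of adjacent survivors differ by at most one. Hence the weights within a surviving component differ by a factor of at most $R^J$. Apply Assumption 2 to each component, with $\epsilon=\eta R^{-J}/3$. ∎

**Lemma 6.** Let $0<\kappa_1<\kappa$ and $p_*=2+\log_q(d_c-1)$. There are $\epsilon>0$ and $C$, depending only on $d_v,d_c,r,\kappa_1$, for which Assumption 2 implies the following. Let either $p=p_*$ and $P_1,\dots,P_k$ be any selection matrices, or $p=2$ and all $P_i=\bar P$. For every $f\ge0$ there is a vector $g\ge0$ such that

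$$
P_1\cdots P_kf\le g+Cs^{-1/p}\|f\|_p\mathbf 1,\qquad \|g\|_p\le Cq^{-\kappa_1k/p}\|f\|_p. \tag{12}
$$

*Proof:* In both cases the column sums are at most $q^{p-2}$. By (5), we can fix $h\ge1$ so that the bound of Lemma 4(ii) for $h$ factors is at most $\frac12q^{-\kappa_1h/p}$ for both values of $p$. At most $N=(d_vd_c)^h$ variable nodes lie within distance $h$ of a given one.

Let $\Pi$ be a product of $h$ factors, and let $\|f\|_p=1$. Put $\tau=(N/s)^{1/p}$. Let $f'$ retain the entries of $f$ that exceed $\tau$. There are at most $s/N$ of them. The set $\mathcal S$ of nodes within distance $h$ of their edges thus has $|\mathcal S|\le s$.

For $v\in\mathcal S$, let $\mu(v)$ be the sum of $f'(e)^p$ over the edges within distance $h$ of $v$. Then $\mu(\mathcal S)\le N$. Take $\mathcal S'$ from Lemma 5. Let $f''$ be the part of $f'$ within distance $h$ of $\mathcal S\setminus\mathcal S'$, so that $\|f''\|_p^p\le\eta N$.

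Every path of length $h$ ending in the support of $f'-f''$ lies in $E_{\mathcal S'}$. Apply Lemma 4(ii) to $f'-f''$, and (4) to $f''$. For small enough $\eta$,

$$
\|\Pi f'\|_p\le\tfrac12q^{-\kappa_1h/p}+(d_c^h\eta N)^{1/p}\le q^{-\kappa_1h/p}.
$$

Since $\Pi$ is stochastic, $\Pi f\le\Pi f'+\tau\mathbf 1$.

Repeat the argument with $\Pi f'$ in place of $f$, one block of $h$ factors at a time. Constant vectors are preserved by the later factors, and their sizes form a geometric series. The last incomplete block costs a constant factor by (4). ∎

## IV. Probability of Error

### A. Main Results

**Theorem 7.** Fix $d_v$, $d_c$, $1\le r<q$, and $0<\kappa_0<\kappa$. There is an $\epsilon>0$ with the following property. Let Assumptions 1 and 2 hold, and let the integer $k\ge0$ satisfy $q^k\le K$ and $q^{\kappa_0k}\le s$. Then

$$
\max\Big\{P_{\rm b}(k),\ \frac{P_{\rm f}(k)}n\Big\}\le d_vd_c\exp\big(-\delta q^{\kappa_0k}/\sigma^2\big) \tag{13}
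$$

in each of these cases.

(a) $\sigma\le\sigma_0$. The constants $\sigma_0\in(0,1]$ and $\delta>0$ depend only on $d_v,d_c,r,\kappa_0$.

(b) The graph is $(d_v,d_c)$-regular, non-saturating DE converges to zero error at $\sigma$, and both $k$ and the girth exceed a constant. This constant and $\delta>0$ may also depend on $\sigma$.

Choose the largest admissible $k$. In case (a), for all $s\ge1$ and $K\in[1,\infty]$, we obtain

$$
P_\infty\le d_vd_c\,n\exp\Big(-\frac{\delta}{q\sigma^2}\min\{s,K^{\kappa_0}\}\Big). \tag{14}
$$

In case (b) the same bound holds for large $s$ and $K$. For the codes of Examples 1 and 2, the non-saturating decoder therefore has frame error rate $e^{-\Omega(n)}$ after $O(\log n)$ iterations, whenever (a) or (b) applies.

A stronger hypothesis gives the exponent of the linear model with no loss.

**Theorem 8.** Let Assumption 1 hold, and let every set of at most $2q^k$ variable nodes have gain at most $r$, where $1\le r<q$. For all $\sigma$ and $K$, every edge $e$, and every $l\le k$,

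$$
\operatorname{VAR}[x_l(e)]\le C\sigma^2\sum_{j=0}^lr^{2j}q^{l-j}.
$$

If $q^k\le K$, then in cases (a) and (b), bound (13) holds with $1/\omega_k$ in place of $q^{\kappa_0k}$.

Thus the variance of a message stays exponentially smaller than $q^{2l}$ until the graph contains a set of $O(q^l)$ nodes whose gain approaches or exceeds $q$.

### B. Growth of the Mean LLR

We work under the hypotheses of Theorem 7. Fix $\kappa_1\in(\kappa_0,\kappa)$, and take $\epsilon$ from Lemma 6. Put

$$
p=p_*,\qquad w=q^{\kappa_0k}\le s,\qquad \rho=q^{-\kappa_0/p}\in(q^{-1/2},1).
$$

By (12) and $\|z\|_p\le\|z\|_2$,

$$
\|F^j|z|\|_\infty\le C\rho^j\|z\|_2\qquad(j\le k). \tag{15}
$$

By (6), each $X_l(e)$ with $l\le k$ is a $C\rho^l$-Lipschitz function of $\lambda$. Its standard deviation is at most $C\sigma\rho^l$ by (G1).

We will use the following fact, which needs no independence. If at most $d_c$ random variables $Y_i$ have standard deviations at most $\varsigma$, then

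$$
\mathbb E\max_i|Y_i-\mathbb EY_i|\le\sqrt{d_c}\,\varsigma. \tag{16}
$$

**Lemma 9.** In cases (a) and (b) there are constants $m\in(0,\frac12]$ and $L\ge2$ with the following properties. We have $\gamma\le mq^k/8$. With $g_l=(U_l[\lambda]-L)_+$, every edge $e$ satisfies

$$
\mathbb EX_k(e)\ge m,\qquad
\operatorname{VAR}[X_k(e)]\le\frac{m^2}{64},\qquad
\mathbb E\sum_{l<k}(F^{k-l}g_l)(e)\le\frac m{64}.
$$

*Proof:* Let $m_l=\min_e\mathbb EX_l(e)$. From (3), (16), and $K\ge q^k$,

$$
m_l\ge\min\{1,m_{l-1}\}-C\sigma\rho^{l-1}-\gamma q^{1-l}\qquad(1\le l\le k).
$$

Hence, for any $T\le k$,

$$
m_k\ge\min\{1,m_T\}-C\sigma\rho^T. \tag{17}
$$

Changing $\lambda$ by $z$ changes $F^ig_l$ by at most $\sum_{j\le l}q^{j-l}F^{i+j}|z|$. By (15), its entries are $C\rho^{i+l}$-Lipschitz when $i+l\le k$. By (16), the next application of $F$ raises the largest expected entry by at most $C\sigma\rho^{i+l}$.

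Take $L\ge2(1+\sigma)$, which bounds $\mathbb EU_l[\lambda]$. The entries of $U_l[\lambda]$ are also $C\rho^l$-Lipschitz, so $\mathbb Eg_l\le C\sigma\rho^l$. It follows that $\mathbb EF^{k-l}g_l\le C\sigma\rho^l$.

For $l<T$ we have a second estimate. We have $\mathbb Eg_l\le\mathbb EU_l[\lambda]^2/L\le C/L$. On nonnegative vectors, $F$ multiplies the largest expected entry by at most $d_c$. Use this for the first $T-l$ applications of $F$, and the additive bound afterward. Summing over $l$ gives

$$
\mathbb E\sum_{l<k}(F^{k-l}g_l)(e)\le C\sigma(T+1)\rho^T+CTd_c^T/L. \tag{18}
$$

The constants in (17) and (18) do not depend on $T$ or $L$.

In case (a), take $T=0$, $m=\frac12$, and $L=4$. Since $m_0=1$, all claims hold for small $\sigma$.

In case (b), let $Z_l$ be the Bhattacharyya parameter of the DE message. It tends to zero and satisfies $Z_{l+1}\le((d_c-1)Z_l)^q$ [10], [22]. Thus $-\ln Z_l=\Omega(q^l)$. By Jensen's inequality, the mean unnormalized LLR is at least $-2\ln Z_l$. The DE mean of $X_l$ is therefore at least $3m$ for some $m\in(0,\frac12]$ and all large $l$.

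Choose $T$ large, and then $L$ large. If the girth exceeds $4T$ and $K=\infty$, then $X_T(e)$ has the DE distribution. By (7) and dominated convergence on this fixed tree, $m_T\ge2m$ for all large $K$. As $K\ge q^k$, the claims follow from (17) and (18) for large $k$. ∎

**Lemma 10.** Let $M=mq^k/2$. Suppose that $\Pr\{x_k(e)<M\}\le\varepsilon$ for every edge and that $e^{-M^2/(8\sigma^2)}\le\varepsilon$. Then $P_{\rm b}(k)\le d_vd_c\varepsilon$ and $P_{\rm f}(k)\le d_vd_cn\varepsilon$.

*Proof:* We have $\gamma\le M/4$ and $M\le K$. By (3), a check whose inputs are at least $M$ sends at least $3M/4$. A variable node that receives such messages and has $\lambda_v\ge-M/2$ is correct. It also sends at least $2\cdot3M/4-M/2=M$.

If these conditions hold everywhere at iteration $k$, they hold forever. Each fails with probability at most $\varepsilon$, and union bounds give both claims. ∎

*Proof of Theorem 8:* For $j\le k$, write $F^j|z|=P_1\cdots P_j|z|$ with point-mass selections. The paths of positive probability from $e$ visit at most $1+q+\dots+q^j\le2q^k$ variable nodes. Applying Lemma 4(i) to this set gives $(F^j|z|)(e)\le C\sqrt{\omega_j}\|z\|_2$.

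By (5) and (6), $X_l(e)$ is $C\sqrt{\omega_l}$-Lipschitz. The variance bound follows from (G1).

The hypotheses of Theorem 7 hold with $s=2q^k$ and $\kappa_0=\kappa/2$. Lemma 9 and (G1) give $\Pr\{X_k(e)<m/2\}\le\exp(-m^2/(C\sigma^2\omega_k))$. Since $q^{2k}\ge1/\omega_k$, Lemma 10 completes the proof. ∎

### C. Large Noise Values

The Lipschitz constant in (15) would give only $w^{2/p}$ in the exponent of (13). The loss comes from a few very large noise values. A check output is never larger in magnitude than its smallest input, and this lets us truncate their effect.

*Proof of Theorem 7:* Fix an edge $e$. Let $\mathcal A$ be the set of $\lambda$ for which

$$
X_k(e)\ge\frac{3m}4\qquad\text{and}\qquad\sum_{l<k}(F^{k-l}g_l)(e)\le\frac m{16}.
$$

By Lemma 9 and the inequalities of Chebyshev and Markov, $\Pr\{\lambda\in\mathcal A\}\ge\frac12$. Let $\lambda\in\mathcal A$ and $\|z\|_2^2\le\delta_0w$, where $\delta_0$ is a small constant. We show that $\Delta_k(e)\le m/4$.

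Let $G_l$ be the set of edges on which $U_l[z]>1$. Lemma 6 with exponent $2$ bounds $U_l[z]$ by the constant $C\sqrt{\delta_0w/s}\le\frac12$ plus a vector of Euclidean norm at most $Cq^{-\kappa_1l/2}\|z\|_2$. Hence

$$
|G_l|\le Cq^{-\kappa_1l}\delta_0w. \tag{19}
$$

Put $\bar\Delta_l=\min\{\Delta_l,3L\}$. By (7), $\Delta_l\le2U_l[\lambda]+U_l[z]$. Outside $G_l$ this is at most $3L+2g_l$, so there $\Delta_l\le\bar\Delta_l+2g_l$. We claim that

$$
\bar\Delta_l\le F\big(\bar\Delta_{l-1}+2g_{l-1}+3qL\mathbf 1_{G_{l-1}}\big)+\min\{3L,q^{-l}|z|\}.
$$

At an edge with a successor in $G_{l-1}$, the right side is at least $3L$. At any other edge, the claim follows from (6).

Unrolling this recursion gives

$$
\bar\Delta_k\le2\sum_{l<k}F^{k-l}g_l+\sum_{l\le k}F^{k-l}f_l,\qquad
f_l=\min\{3L,q^{-l}|z|\}+3qL\mathbf 1_{G_l}.
$$

The entries of $f_l$ are bounded by a constant. By (19), $\|f_l\|_p^p\le C\|f_l\|_2^2\le Cq^{-\kappa_1l}\delta_0w$. Lemma 6 now yields

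$$
\sum_{l\le k}(F^{k-l}f_l)(e)
\le C(\delta_0w)^{1/p}\sum_{l\le k}\big(q^{-\kappa_1k/p}+s^{-1/p}q^{-\kappa_1l/p}\big)
\le C\delta_0^{1/p}.
$$

The last step uses $\kappa_1>\kappa_0$ and $w\le s$. For small $\delta_0$, we get $\bar\Delta_k(e)\le m/8+m/8<3L$. Thus $\Delta_k(e)\le m/4$.

Consequently $X_k(e)\ge m/2$ for every received vector within distance $\sqrt{\delta_0w}$ of the closed set $\mathcal A$. By (G2), $\Pr\{X_k(e)<m/2\}\le e^{-\delta_0w/(2\sigma^2)}$. Since $q^{2k}\ge w$, Lemma 10 gives (13). ∎

Case (a) uses only (2) and (3), so it also holds for min-sum decoding.

## V. Lower Bounds

The condition $r<q$ is necessary, since an elementary codeword has gain $q$. The term $s$ in (14) has the right order. Indeed, the codes of Example 1 have $s=\alpha n$, and any code with two codewords has error probability $e^{-O(n)}$ at best. We now examine the exponent $\kappa$.

No exponent above $1$ is possible in (13). To see this, let the girth exceed $4k+4$. Starting from a bit, select one child of every check encountered, to a depth of $k+1$ iterations. This selects at most $3q^{k+1}$ variable nodes [11]. Negating their received values negates the soft output of the bit. In distribution, negation is a shift by $-2$, so (G3) gives $P_{\rm b}(k)\ge\mathrm Q(2\sqrt{3q^{k+1}}/\sigma)$. This settles the range $r\le\sqrt q$.

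### A. Codes Attaining the Exponent

Call a check *internal* or *external* to an elementary set according as it has two neighbors or one neighbor in the set.

**Theorem 11.** Let Assumption 1 hold, and let $\sigma\le1$. Let $\mathcal T$ be a connected elementary set of gain $r\in(1,q)$ in which every node has at least two internal checks. Suppose that in the whole graph the internal checks have degree two and the external checks have degree at least three. For a constant $C$ depending only on $B_{\mathcal T}$, the following hold.

(i) If $K=\infty$, then $P_{\rm b}(k)\ge\exp(-C(q/r)^{2k}/\sigma^2)$.

(ii) If $1\le K<\infty$ and every node of $\mathcal T$ has at most $(d_v-2)/2$ external checks, then $P_\infty\ge\exp(-CK^\kappa/\sigma^2)$.

*Proof:* Let $\mathbf x_l$ collect the messages from $\mathcal T$ to its internal checks, and let $\mathbf A$ be the state matrix on these edges. This matrix is irreducible [7, App. A]. Let $\mathbf u$ be its positive right eigenvector, with largest entry $1$ and smallest entry $u_0$.

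Apply the second bound of (2) repeatedly, always choosing an input from outside $\mathcal T$. The degree conditions make this possible. The total magnitude of the messages entering $\mathcal T$ from external checks at iteration $l$ is then at most some $\eta_l$. This variable depends only on the noise outside $\mathcal T$, and $\mathbb E\eta_l\le Cq^l$.

Fix a horizon $N$. By Markov's inequality, with probability at least $\frac12$,

$$
\sum_{l\le N}r^{-l}\eta_l\le H:=C(q/r)^N,\qquad C\ge1.
$$

Let $\Lambda\ge2/u_0$ be a constant. Independently of this event, $\lambda_v\le-\Lambda H$ for all $v\in\mathcal T$ with probability at least $\exp(-C\Lambda^2H^2/\sigma^2)$. Assume that both events occur.

Then $\mathbf x_l\le\mathbf A\,\mathrm{clip}(\mathbf x_{l-1})+\eta_l\mathbf 1$. Define $a_0=\Lambda H$ and $a_l=ra_{l-1}-\eta_l/u_0$. For $l\le N$ we have $a_l\ge\Lambda Hr^l/2$. By induction, $\mathbf x_l\le-a_l\mathbf u$ as long as $a_0,\dots,a_{l-1}\le K$.

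A soft output is the sum of the two messages on an internal edge. If $K=\infty$, both are negative through iteration $N$. Taking $N=k+1$ proves (i).

For (ii), the row sums of $\mathbf A$ are integers that are at least $d_v/2$. Hence they are at least $2$, and $r>\sqrt q$. Choose $j_0$ with $(3/2)^{j_0}u_0\ge1$, and choose $l_1$ with $q^{l_1-1}\le K<q^{l_1}$. Put $N=l_1+j_0$ and $\Lambda=4r^{j_0+1}/u_0$. Then $H^2\le CK^\kappa$.

Let $l_0$ be the first index with $a_{l_0}\ge K$. We have $l_0\le l_1$. If $l_0=0$, all states are at most $-K$ from the start. Otherwise $\mathbf x_{l_0}\le-u_0K\mathbf 1$ and $K>\Lambda Hr^{l_0-1}/2$. For the next $j_0$ iterations, therefore,

$$
\eta_l\le Hr^{l_0+j_0}\le u_0K/2.
$$

During these iterations, a bound $\mathbf x\le-a\mathbf 1$ with $u_0K\le a\le K$ improves to $\mathbf x\le-\frac32a\mathbf 1$. So all states reach $-K$ or below.

This condition persists. A node with $b\le(d_v-2)/2$ external checks sends at most $-(q-b)K+bK\le-K$ on its internal edges. Every bit of $\mathcal T$ stays wrong forever. ∎

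For any $\epsilon>0$, Example 2 places such a set in codes that satisfy Assumption 2 with $s$ linear in $n$. Taking $n$ of order $K^2$ shows that (14) fails for every exponent above $\kappa$, at the gains covered by (ii). Those sets require $d_v\ge4$. Part (i) also covers $d_v=3$. With $g>4q^k$ in Example 2, it matches Theorem 8 up to the constant in the exponent whenever $r>\sqrt q$.

*Example 3:* The $(5,5)$ set with $d_v=5$ and the $(8,8)$ set with $d_v=6$ studied in [7] have gains $3$ and $4$. When they are embedded as in Example 2, part (ii) applies with $\kappa\approx0.415$ and $\kappa\approx0.277$, respectively.

### B. Check-Regular Codes

Theorem 11 relies on degree-two checks. The exponent must also vanish with $q-r$ when there are no such checks.

**Theorem 12.** Fix $d_v,d_c\ge3$. There are $r_0<q$ and $C$, depending only on $d_v$, with the following property. Let $r\in[r_0,q)$ and $K=\infty$. For small enough $\sigma$, all large $k$, and every $s$, some $(d_v,d_c)$-regular graph satisfies Assumption 2 with $\epsilon=0$ and has

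$$
P_{\rm b}(k)\ge\exp\big(-q^{C\kappa k}/\sigma^2\big).
$$

*Proof:* See the Appendix. ∎

## VI. Conclusion

The comparison of $r$ with $d_v-1$ in [5]–[7] rested on independent Gaussian inputs to one elementary trapping set. We have shown that it gives a valid bound for the true decoder on a finite graph, once it is imposed on all small sets. The floor then falls with the saturation level at least as fast as $n\exp(-\Omega(K^{\kappa_0}))$, until it reaches $n\exp(-\Omega(s))$.

Our constants are not optimized, and the admissible $\epsilon$ is very small. The results are scaling laws and do not replace numerical estimates for short codes. We have not determined the exact exponent for check-regular codes. Variable-irregular codes will need further ideas, since their correct messages have no single known growth factor to play the role of $q$.

## Appendix: Proof of Theorem 12

*The graph $Y$.* A *bead* is a complete graph on $d_v+1$ vertices with one edge removed. Replace each edge of the infinite $d_v$-regular tree by a chain of $J$ beads, joined through the endpoints of their removed edges. The resulting graph $Y$ is $d_v$-regular. Let $o$ be a vertex of the original tree.

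A finite connected set containing $j$ original vertices has at most $C(j+1)J$ vertices and at least $j+1$ boundary edges. The edge isoperimetric constant $\iota$ of $Y$ is therefore at least $1/(CJ)$. The adjacency operator has norm at most $\sqrt{d_v^2-\iota^2}\le d_v-c_1/J^2$ for some $c_1>0$ [23].

Take $r_0=\max\{\sqrt q,\,q-c_1\}$ and $J=\lfloor\sqrt{c_1/(q-r)}\rfloor$. The norm is then at most $r+1\le r+q/r$. Also, $J^{-2}\le C(q-r)\le C\kappa$.

By the cogrowth formula [24], if closed non-backtracking walks at a vertex have growth rate $a>\sqrt q$, the norm equals $a+q/a$. Their growth rate is thus at most $r$. Traces of powers of a state matrix count such walks. Hence every finite subgraph of $Y$, with a check placed on each edge, has gain at most $r$.

*A finite regular code.* Let $Y_0$ be the ball of radius $k+1$ about $o$, with a check on each edge. Add isolated nodes until $d_v$ times the number of variable nodes equals $d_c$ times the number of checks. The unused sockets on the two sides are now equal in number, so we can pair them.

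Take a $(d_v,d_c)$-regular host of very large girth. For each pair $(v,c)$, remove a host edge $(v',c')$ and insert the edges $(v,c')$ and $(v',c)$. Choose the removed edges far apart.

With enough girth and spacing, every set of at most $\max\{s,q^k\}$ variable nodes has gain at most $r$. Moreover, in the depth-$(k+1)$ computation tree of $o$, a branch that enters the host never returns to $Y_0$.

*Few walks travel far.* Put $R=\lceil16k\ln q/J\rceil$, and let $\mathcal S$ be the ball of radius $R$ about $o$ in $Y$. For large $k$,

$$
|\mathcal S|\le CJq^{R/J}\le q^{C\kappa k}.
$$

Run a simple random walk from $o$, and lift it to the covering tree. The lift has speed at least $\frac13$, so it reaches depth $k+1$ within $4k$ steps with probability $1-o(1)$. Its first position at depth $j$ is a uniformly chosen non-backtracking walk of length $j$.

The Carne–Varopoulos bound [25] states that the walk in $Y$ is at a given vertex at distance $R$ at time $t$ with probability at most $2e^{-R^2/(2t)}$. The walk thus leaves $\mathcal S$ within $4k$ steps with probability at most

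$$
8k|\mathcal S|e^{-R^2/(8k)}\le CkJq^{-R/J}=o(1).
$$

It follows that only $o(q^k)$ non-backtracking walks from $o$ of length at most $k+1$ end outside $\mathcal S$.

*The error event.* Apply the proofs of Theorem 7(a) and Lemma 10 with $\kappa_0=\kappa/2$. With probability $1-o(1)$, the soft output of $o$ at iteration $k+1$ is at least $q^k/4$. Since $\Phi$ is odd in each argument, negating $\lambda$ on all of $Y_0$ negates this output.

Now negate $\lambda$ only on $\mathcal S\cap Y_0$. By (2), the output differs from the fully negated one by at most $2\sum|\lambda_v|$. The sum runs over the endpoints of the $o(q^k)$ walks above, so its mean is $o(q^k)$. For large $k$, the bit is therefore wrong with probability at least $\frac12$.

In distribution, this negation is a shift of norm at most $2\sqrt{|\mathcal S|}$. By (G3), $P_{\rm b}(k)\ge\mathrm Q(2\sqrt{|\mathcal S|}/\sigma)$. Enlarging $C$ gives the theorem. ∎
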